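# Sequential change-point detection: exact computation of robust scan statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust GLR test of Maillard (2019) withstands undetectable changes by comparing all pairs of adjacent windows. Run as defined, it takes time of order $n^3$ on $n$ observations, and existing pruning methods reduce this only to about $n^2$. We ask how much of this work is needed to raise exactly the same alarm, online. For logarithmic thresholds updated at doubling times, we show that time $n^{1+\varepsilon}$ suffices on every integer-valued input. The same bound holds in expectation under Gaussian noise, whatever the sequence of means. For arbitrary real observations we obtain $n^{7/5+\varepsilon}$. This last result rests on a geometric bound on how many tests can be close to firing at once. An example shows that the exponent in that geometric bound cannot be lowered below $4/3$.

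## 1. Scan tests and their cost

A sequential detector reads observations $Y_1,Y_2,\dots$ and should stop soon after their mean changes. When the means are unknown, the usual detectors scan two-sample statistics (Lai and Xing, 2010; Yu et al., 2023). Write $S_i=Y_1+\dots+Y_i$, with $S_0=0$, and for $0\le r<s<t$ put

$$Z(r,s,t)=\sqrt{\frac{(s-r)(t-s)}{t-r}}\left(\frac{S_t-S_s}{t-s}-\frac{S_s-S_r}{s-r}\right).\tag{1}$$

**GLR** The generalized likelihood ratio test fixes $r=0$ and scans $s$. The FOCuS algorithm of Romano et al. (2023) computes it exactly, keeping only the vertices of the convex hull of the points $(i,S_i)$. On i.i.d. data this takes expected time $O(\log t)$ per step.

**Robust GLR** A change too weak to be detected contaminates the left window of GLR (see also Gafni et al., 2026). The remedy of Maillard (2019) is to let $r$ vary:

$$\text{(rGLR)}\qquad T=\min\Big\{t:\ \max_{0\le r<s<t}|Z(r,s,t)|\ge\theta_t\Big\}.$$

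He counts order $t^2$ tests at time $t$. For users who cannot afford them, he analyzes plain GLR under a further assumption on the undetectable changes.

Running one copy of FOCuS for each $r$ lowers the expected total cost to $O(n^2\log n)$ on i.i.d. data. We know of no exact method that is subquadratic, even on average. The common alternative is to scan a sparse set of windows (Fryzlewicz, 2014; Kovács et al., 2023), but this defines a different test.

**Cost** We use the standard model of computational geometry. Arithmetic, comparisons and root finding for polynomials of bounded degree each take unit time.

**Definition 1 (Exact implementation)** *An algorithm implements rGLR exactly if, on every input, it decides whether $T=t$ before reading $Y_{t+1}$. Its cost $\mathcal C(n)$ is its total running time up to step $\min(n,T)$.*

Our question is how small $\mathcal C(n)$ can be. In other words, does robustness to undetectable changes have a computational price?

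## 2. Outline and contributions

We make one assumption throughout.

**Assumption 1 (Doubling thresholds)** *The sequence $\theta_t>0$ is non-decreasing, and constant on each epoch $(N/2,N]$, where $N=2,4,8,\dots$*

Constant thresholds qualify. So does $\theta_t=\sigma\sqrt{2\ln(N^4/\delta)}$, for which a union bound gives false alarm probability at most $\delta$ under independent $\sigma$-sub-Gaussian noise.

Section 3 recasts the test as a boundary crossing problem. Section 4 gives near-linear cost for integer-valued data and for Gaussian data (Theorem 4). Any algorithm must read the observations, so these bounds are optimal up to a factor $n^\varepsilon$ for logarithmic thresholds. Section 5 removes every assumption on the data, at cost $n^{7/5+\varepsilon}$ (Theorem 8). Its main tool is a bound on near ties among scan statistics (Theorem 7). All algorithms are deterministic. Proofs are in the appendices.

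## 3. Alarm boundaries and convex hulls

We work in one epoch, with horizon $N$ and threshold $\theta$. At the start of each epoch the algorithm replays the past with the new threshold, which changes our bounds by a constant factor. We treat the event $Z\ge\theta$, and run a second copy on $-Y$.

Formula (1) makes sense for any three points $(x_i,v_i)$ with $x_1<x_2<x_3$:

$$Z=\frac{\det(1,x_i,v_i)_{i=1,2,3}}{\sqrt V},\qquad V=(x_2-x_1)(x_3-x_2)(x_3-x_1).\tag{2}$$

The determinant is affine in each point, and $\sqrt V$ is concave in each abscissa. This proves the following lemma.

**Lemma 2 (Separate convexity)** *Fix two of the three points. The positions of the remaining point for which $Z<\theta$ form a convex set.*

Explicitly, $Z(r,s,t)\ge\theta$ if and only if $S_t\ge\phi_{r,s}(t)$, where

$$\text{(Boundary)}\qquad \phi_{r,s}(t)=\frac{t-r}{s-r}S_s-\frac{t-s}{s-r}S_r+\theta\sqrt{\frac{(t-r)(t-s)}{s-r}}.\tag{3}$$

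**Frames** For $\ell\in\{\frac12,1,2,4,\dots\}$ and $j\in\ell\mathbb Z$, let $J=[j,j+\ell)$. We attach to $J$ two *frames* $I\times J\times K$, each restricted to indices in $\{0,\dots,N\}$:

$$\begin{aligned}\text{(Left)}\quad&I=[j-4\ell,j-\ell),&&K=[j+2\ell,\infty),\\ \text{(Right)}\quad&I=(-\infty,j-\ell),&&K=[j+2\ell,j+5\ell).\end{aligned}$$

Every triple lies in a frame: choose $\ell$ with $2\ell\le\min(s-r,t-s)<4\ell$, and choose $J$ containing $s$. There are $O(N/\ell)$ frames of scale $\ell$.

A frame is opened at the first time in $K$. The data in $I$ and $J$ are then known, and they determine the concave function

$$B(t)=\min_{r\in I,\,s\in J}\phi_{r,s}(t).$$

The frame fires when $S_t\ge B(t)$. Each frame has one long side, which the next lemma lets us handle without scanning it.

**Lemma 3 (Search structures)** *For every $\varepsilon>0$, with total overhead $O(N^{1+\varepsilon})$, the following operations can be performed online in amortized time $O(N^\varepsilon)$.*

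*(Pool) Add a curve $\phi_{r,s}$ to a pool, or evaluate the minimum of the pool at the current time.*

*(Shoot) Given $k\le s<t$, with $S_s$ already observed, compute $\min_{r<k}\phi_{r,s}(t)$.*

## 4. Near-linear cost for discrete and Gaussian data

The *vertices* of an interval $A$ are the indices of the extreme points of the convex hull of $\{(i,S_i):i\in A\}$. Let $\nu(A)$ be their number. By Lemma 2, restricting $r$, $s$ or both to vertices leaves $B$ unchanged. This leads to the following *hull procedure*.

**Left frames** When the frame opens, add $\phi_{r,s}$ to the pool for all vertices $r$ of $I$ and $s$ of $J$. At each time $t$, raise the alarm if $S_t$ is at least the minimum of the pool.

**Right frames** Bisect the span of $K$ recursively into closed intervals with integer endpoints. At time $t\in K$, descend this tree towards $t$. At a node $[a,b]$:

1. Compute $B(a)$ and $B(b)$, unless already stored, using one Shoot per vertex of $J$.
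2. If $(t,S_t)$ lies strictly below the chord of $B$ over $[a,b]$, end the descent.
3. Otherwise, raise the alarm if $t\in\{a,b\}$, and continue downwards if not.

**Theorem 4 (Near-linear cost)** *The hull procedure implements rGLR exactly. For every $\varepsilon>0$ it can be run with the following costs.*

*(i) If the observations are integers, then on every input*
$$\mathcal C(n)=O\big((1+\theta_n)^{2/3}\,n^{1+\varepsilon}\big).$$

*(ii) If the $Y_i\sim\mathcal N(\mu_i,\sigma^2)$ are independent, then for every sequence $(\mu_i)$*
$$\mathbb E\,\mathcal C(n)=O\big((1+\theta_n/\sigma)\,n^{1+\varepsilon}\big).$$

*(iii) If the observations form at most $m$ i.i.d. pieces, with arbitrary laws, then $\mathbb E\,\mathcal C(n)=O(m\,n^{1+\varepsilon})$.*

*The constants depend only on $\varepsilon$.*

**Remark 5 (Scaling)** *Part (i) covers Bernoulli data, counts and, after rescaling, quantized measurements. It uses the silence of the test. Before the alarm, a window of length $\ell$ has a hull of area $O(\theta\ell^{3/2})$. A lattice polygon of that area has at most about $\sqrt\ell$ vertices, so pairing the vertices of two windows costs about as much as reading them.*

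## 5. Arbitrary observations and near ties

For real data every index can be a vertex. We then discard boxes of triples that are certified to be far from optimal, and subdivide the others. The cost depends on how many boxes survive.

**Definition 6 (Near ties)** *A $\gamma$-configuration consists of three finite sets $P_1,P_2,P_3\subset[0,1]\times\mathbb R$ such that every triple in $P_1\times P_2\times P_3$ satisfies*
$$x_2-x_1\ge\gamma,\qquad x_3-x_2\ge\gamma,\qquad Z\le1.$$
*A triple is an $\eta$-near tie if $Z\ge1-\eta^2$. Let $\mathcal N(\eta)$ be the least number of cubes of side $\eta$ covering the vectors $(x_1,x_2,x_3)$ of all $\eta$-near ties.*

**Theorem 7 (Number of near ties)** *(i) For all $\gamma,\varepsilon>0$ and $\eta\in(0,1]$, every $\gamma$-configuration satisfies $\mathcal N(\eta)\le C_{\gamma,\varepsilon}\,\eta^{-7/5-\varepsilon}$.*

*(ii) There are $\gamma,c>0$ such that, for every small $\eta$, some $\gamma$-configuration has $\mathcal N(\eta)\ge c\,\eta^{-4/3}$.*

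**Theorem 8 (Worst-case cost)** *For every $\varepsilon>0$, rGLR has an exact implementation with $\mathcal C(n)=O(n^{7/5+\varepsilon})$ on every real input. The constant does not depend on the thresholds.*

**Remark 9 (Other work)** *The quantity $Z(r,s,t)^2$ is twice the area of the triangle bounded by the lines $y=S_i-ix$, $i\in\{r,s,t\}$. Damásdi et al. (2020) study exact ties for the largest triangle in a line arrangement.*

*Our proof borrows the differencing method used for sublevel set estimates (Carbery et al., 1999; Christ, 2020). With $3/2$ in place of $7/5$, Theorem 7(i) is elementary. The improvement uses the incidence theorem of O'Regan et al. (2026), which builds on Wang and Wu (2025) and Orponen et al. (2025).*

## 6. Discussion and extensions

**The batch statistic** Hull pruning of scans with at most two free indices appears in Bernholt et al. (2007) and Romano et al. (2023). Lemma 2 extends it to three. For fixed $s$, it suffices to take $r$ among the vertices of $[0,s)$ and $t$ among those of $(s,n]$. For i.i.d. data these two vertex counts are independent, each with mean $O(\log n)$. Hence the maximum over all triples, which wild binary segmentation approximates by sampling, is attained among $O(n\log^2n)$ candidates on average.

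**Limitations** Maillard's own threshold varies at every step and also depends on $t-r$, so it does not satisfy Assumption 1 as written. The Shoot structure has large constants, and we make no claim about practical speed.

**The exponent for real data** We have not closed the gap between $4/3$ and $7/5$. Also, Theorem 7(ii) limits our counting argument only. It is not a lower bound for all algorithms.

## Conclusion

The robust GLR test is defined by cubically many comparisons, yet it can be run exactly in subquadratic time on every input. For discrete data and for Gaussian data, robustness costs at most a factor $n^\varepsilon$ at logarithmic thresholds, however many undetectable changes occur.

## Appendix A. The algorithms

We write $\lesssim$ for inequality up to a constant factor, and rescale $\varepsilon$ freely.

**Proof of Lemma 3:**

*Pool.* The curves are arcs of conics, so the lower envelope of $M$ of them can be built in time $O(M^{1+\varepsilon})$ (Sharir and Agarwal, 1995). Keep the pool in groups whose sizes are distinct powers of two, and rebuild envelopes when groups merge (Bentley and Saxe, 1980). An evaluation is one binary search per group.

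*Shoot.* We build a structure for each dyadic block of $m$ points when the block is complete. A query consults $O(\log N)$ blocks. The inequality $\min_r\phi_{r,s}(t)\le v$ says that some point $(r,S_r)$ lies in a range with parameters $(s,S_s,t,v)$. This range is closed upwards and is *simple*, meaning semialgebraic of bounded complexity.

We use Theorem 3.2 of Sharir and Shaul (2011), in the following form. Fix $\varrho$, and let $Q$ be a finite family of simple sets, each containing at most $m/\varrho$ of the points. Suppose the complement of the union of any $k$ of them splits into $O(k^{1+\varepsilon})$ simple cells. Then the points split into $O(\varrho)$ groups of size about $m/\varrho$, each enclosed in a simple cell, so that any range contained in a member of $Q$ crosses $O(\varrho^\varepsilon+\log\varrho\log|Q|)$ cells.

To obtain $Q$, take a $(1/\varrho)$-net of the points for simple sets of sufficiently large complexity. Decompose the parameter space into $\varrho^{O(1)}$ simple cells, on each of which the range contains a fixed subset of the net. For each cell where this subset is empty, put the union of its ranges in $Q$.

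Each such union is simple and misses the net, so it contains at most $m/\varrho$ points. It is closed upwards, so the condition on complements follows from the bound on lower envelopes. Every empty range lies in a member of $Q$.

Take $\varrho$ to be a large constant and recurse on the groups, at linear cost per level. A range that contains a cell, or crosses too many cells, is nonempty. Otherwise we recurse into the crossed cells. This decides emptiness in time $O(m^{2\varepsilon})$. Parametric search on $v$ (Megiddo, 1979) finds the minimum in the square of that time. □

**Proof of Theorem 4:**

Left frames are handled correctly by Lemma 2. Right frames are handled correctly because chords of $B$ lie below $B$ and agree with it at their endpoints.

Consider a right frame, and let $K^-$ be the part of $K$ strictly before $\min(n,T)$. By concavity, the upper hull of its points lies strictly below $B$. Suppose a node contains a time of $K^-$ but no vertex of $K^-$. The upper hull is then affine on that node and below $B$ at both ends. It therefore lies below the chord, and the descent ends there.

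At each depth at most $2\nu(K^-)$ nodes contain a vertex. Including the last descent, $B$ is thus evaluated $O((1+\nu(K^-))\log N)$ times. The cost of the epoch is at most a constant times

$$N^{1+\varepsilon}+N^\varepsilon\sum_J\nu(J)\big(1+\nu(I)+\nu(K^-)\big).\tag{4}$$

Here $J$ ranges over the blocks ending before $\min(n,T)$, $I$ comes from the left frame of $J$, and $K^-$ from its right frame.

**i) Integer data** Consider an interval of length $L$ ending before $T$. The inequalities $|Z|<\theta$ keep its points within vertical distance $\theta\sqrt L$ of its chord. Its hull is therefore a lattice polygon of area at most $2\theta L^{3/2}$.

A convex lattice polygon of area $A$ has $O(1+A^{1/3})$ vertices (Andrews, 1963). So each term of scale $\ell$ in (4) is $O((1+\theta)^{2/3}\ell)$. The sum is $O((1+\theta)^{2/3}N\log N)$.

**ii) Gaussian data** Each term in (4) is $O(\ell\,\nu(J))$. It suffices to show that

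$$\mathbb E\big[\nu(J)\mathbb I\{J\text{ ends before }T\}\big]\lesssim(1+\theta/\sigma)\log^2N.$$

Let $Y=\mu+\xi\in\mathbb R^L$ be the increments within $J$, with $L\ge2$. Indexing from the start of $J$, put $R(Y)=\max_i|Z(0,i,L)|$ and $d_i=\min(i,L-i)$. Then $R$ is a seminorm, and

$$\Big|\sum_{k\le i}(Y_k-\bar Y)\Big|\le R(Y)\sqrt{d_i}.$$

If $R(\mu)>\theta+2\sigma\sqrt{\ln L}$, then $J$ ends before $T$ with probability at most $2/L$, and the claim follows. Assume from now on that $R(\mu)\le\theta+2\sigma\sqrt{\ln L}$.

Let $u_1\le\dots\le u_L$ be the slopes of the lower hull of the centered partial sums, and let $\kappa$ be its number of edges. The vector $\bar Y+u$ is the isotonic regression of $Y$, whose divergence is $\kappa$ (Meyer and Woodroofe, 2000). Stein's identity and summation by parts give

$$\sigma^2(\mathbb E\kappa-1)=\mathbb E\langle\xi,u\rangle\le\mathbb E\Big[R(\xi)\sum_i(u_{i+1}-u_i)\sqrt{d_i}\Big].$$

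The lower hull lies above the convex function $-R(Y)\sqrt{d_i}$. Hence $u_i\ge-R(Y)/\sqrt i$ and $u_{i+1}\le R(Y)/\sqrt{L-i}$. The indices with $2^k\le d_i<2^{k+1}$ therefore contribute $O(R(Y))$ to the sum, and the whole sum is $O(R(Y)\log L)$.

Now use $R(Y)\le R(\mu)+R(\xi)$ and $\mathbb ER(\xi)^2\lesssim\sigma^2\log L$. This bounds $\mathbb E\kappa$ as required. The upper hull is symmetric.

**iii) Piecewise i.i.d. data** A vertex of $J$ is a vertex of one of its i.i.d. pieces. Each piece has $O(\log N)$ vertices on average (Sparre Andersen, 1954). This also holds for laws with atoms, since vertices persist under small perturbations. Again use the bound $O(\ell\,\nu(J))$ for each term of (4). □

**Proof of Theorem 8:**

**Normalization** Map $(i,S_i)$ to $(x,v)$, where $v=\sqrt\ell\,S_i/(\theta|i-c|)$ and

- for a left frame, $c=j-5\ell$ and $x=1-\ell/(i-c)$;
- for a right frame, $c=j+6\ell$ and $x=\ell/(c-i)$.

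By (2), this projective map divides $Z$ by $\theta$. It preserves convex hulls. It sends $I,J,K$ into $[0,1]$, in order, with gaps of at least $1/42$.

We work in these coordinates, with threshold $1$. Let $P_1,P_2$ be the data points over $I,J$, and let $P_3=\{(z,B(z)):z\in K\}$. These sets form a $\frac1{42}$-configuration.

**One box** Let $I',J',K'$ be dyadic intervals of length $\eta\le2^{-7}$ meeting the three sides. We claim that, in polylogarithmic time, we can find an affine function $L$ with

$$\Big|L(z)-\min_{I'\times J'}\phi(z)\Big|\le A\eta^2\qquad(z\in K'),$$

where $A$ is an absolute constant.

Find the line touching the points over $I'$ from above and those over $J'$ from below, and subtract it from all ordinates. Now $v_1\le0\le v_2$ for every pair, with both equalities for some pair.

In (3), freeze the coefficients of $v_1,v_2$ at the center of the box, and linearize the square root there. The error is $O(\eta(|v_1|+|v_2|)+\eta^2)$. Comparison with the touching pair shows that minimizers of both the original and the new expression have $|v_1|+|v_2|\lesssim\eta$. So the two minima differ by $O(\eta^2)$.

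The new minimum is affine in $z$. It is found by optimizing one linear form over each of the two point sets. These optimizations, and the common tangent, need only binary searches on the stored hulls of $O(\log N)$ dyadic blocks. This proves the claim.

**Pruning** Start with all boxes of side $2^{-7}$ that meet the three sides. For each $K'$, compute the lower envelope $L_*$ of the functions $L$ of its current boxes. Keep a box if $L-L_*\le2A\eta^2$ at some point of $K\cap K'$. Since $L-L_*$ is convex, this test is a binary search. Halve the kept boxes in each coordinate, drop the empty ones, and repeat.

By induction, every box containing a triple that attains $B(z)$ is kept, and $|L_*-B|\le A\eta^2$ on $K$. Each kept box thus contains a triple with $\phi(z)-B(z)\le4A\eta^2$, which is an $O(\eta)$-near tie. By Theorem 7(i), only $O(\eta^{-7/5-\varepsilon})$ boxes are kept.

Stop once $\eta<1/(36\ell)$. Each box then contains one index from each of the two short sides. For a left frame, add the surviving pairs $(r,s)$ to the pool. For a right frame, call Shoot on the surviving pairs $(s,t)$, which gives $B$ on all of $K$. The total cost is at most a constant times

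$$N^\varepsilon\sum_\ell\frac N\ell\,\ell^{7/5+\varepsilon}\lesssim N^{7/5+2\varepsilon}.\qquad\square$$

## Appendix B. The upper bound on near ties

Constants here depend only on $\gamma$ and $\varepsilon$, and we may assume $\eta$ is small. The symbol $\lessapprox$ also allows a factor $\eta^{-O(\varepsilon)}$, with an absolute constant in the exponent.

### B.1. Geometry of the level set

Let $c_{ij}$ be the slope of the chord joining points $i$ and $j$. For $\{i,j,k\}=\{1,2,3\}$, put $p_i=(c_{ij}+c_{ik})/2$. Direct calculation from (1) gives

$$dZ=\sum_iZ_{v_i}\,(dv_i-p_i\,dx_i),\qquad (p_i-c_{ij})(p_j-c_{ij})(x_j-x_i)=\pm\frac{Z^2}4.\tag{5}$$

The sign depends only on $(i,j)$, and $Z_{v_i}\ne0$. For each ordered pair $(i,j)$, the hypersurface $\Sigma=\{Z=1\}$ has two properties.

**(a)** Points $i$ and $j$, together with $p_j$, are local coordinates on $\Sigma$. Indeed they determine $p_i$, and hence both chords through the third point. In these coordinates we write $p_i=\Gamma_{ij}$ and $x_k=\zeta_{ij}$.

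**(b)** Fix a point of $\Sigma$. Move point $i$ along the line of slope $p_i$, with abscissa $x$. Move point $j$ along the line of slope $p_j$, with abscissa $y$. Let the last coordinate vary as $q$. Then $\Gamma_{ij}$ becomes $\Gamma=c_{ij}\pm1/(4(y-x)(q-c_{ij}))$. With $L=x_j-x_i$, $\alpha=p_i-c_{ij}$ and $\omega=p_j-c_{ij}$, we have at the fixed point

$$\begin{pmatrix}\Gamma_y&\Gamma_q\\ \Gamma_{xy}&\Gamma_{xq}\end{pmatrix}=\begin{pmatrix}\omega/L&-\alpha/\omega\\ (\alpha+\omega)/L^2&\alpha(2\alpha-\omega)/(\omega^2L)\end{pmatrix}.$$

The determinant is $3\alpha^2/(\omega L^2)$. So this matrix is invertible, and $\Gamma_q\ne0$.

### B.2. Smoothing the data

Adding one affine function to all ordinates does not change $Z$. Choose it so that one near tie has $v_1=v_3=0$. Substituting into this tie a point of any other near tie, and using $Z\le1$, bounds $v_1,-v_2,v_3$ from above. Then $Z\ge0$ bounds them from below. So all near ties lie in a fixed compact set.

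Put $\varsigma=(1,-1,1)$. Take two near ties and an index $i$. Write $[\cdot]$ for the increment, from the first tie to the second, of a quantity attached to point $i$. Substituting point $i$ of the second tie into the first raises $Z$ by at most $\eta^2$. Since $Z$ is affine in $v_i$, (5) gives a constant $A$ with

$$\varsigma_i([v]-p[x])\le A([x]^2+\eta^2).\tag{6}$$

Adding the same inequality with the ties exchanged gives $\varsigma_i[p][x]\le2A([x]^2+\eta^2)$.

We remove corners by a form of sup-convolution. For a small constant $0<\lambda\le1/(8A)$, set

$$\tilde x_i=x_i-\varsigma_i\lambda p_i,\qquad\tilde v_i=v_i-\varsigma_i\lambda p_i^2/2.$$

Then $[\tilde x]^2\ge\frac12[x]^2+\lambda^2[p]^2-\frac12\eta^2$. Using (6) in both directions, we obtain

$$|[x]|+|[p]|\lesssim|[\tilde x]|+\eta,\qquad \big|[\tilde v]-p[\tilde x]\big|\lesssim[\tilde x]^2+\eta^2.\tag{7}$$

Choose a maximal $\eta$-separated set of values $\tilde x_i$. Each carries a line through $(\tilde x_i,\tilde v_i)$ of slope $p_i$. Blend consecutive lines with a rescaled smooth step function, and extend linearly at both ends. By (7), the resulting smooth function $g_i$ has $|g_i''|\lesssim1$, and every near tie satisfies

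$$\tilde v_i=g_i(\tilde x_i)+O(\eta^2),\qquad p_i=g_i'(\tilde x_i)+O(\eta).$$

The map $(x,v)\mapsto(\tilde x,\tilde v)$ is a smooth $O(\lambda)$ perturbation of the identity, and it preserves the forms $dv_i-p_i\,dx_i$. So the first identity in (5) holds in the new coordinates, with the same $p_i$. The nondegeneracy conditions in (a) and (b) are open, so they persist for small $\lambda$. We now use only the new coordinates and drop the tildes.

Write $\hat x=(x,g_1(x))$, $\hat y=(y,g_2(y))$, $\hat z=(z,g_3(z))$ and $U(x,y,z)=Z(\hat x,\hat y,\hat z)-1$. Round the abscissae of each near tie to $\eta\mathbb Z^3$, and call the resulting set $E$. By (7), $\mathcal N(\eta)\lesssim|E|$. Since $U$ has bounded Hessian, $|U|\lesssim\eta^2$ and $|\nabla U|\lesssim\eta$ on $E$.

By compactness, we may assume that all the points $(\hat x,\hat y,\hat z)$ lie within a small constant $\rho$ of one point of $\Sigma$. The constants below do not grow as $\rho$ decreases. By (a), on $E$,

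$$g_1'(x)=\Gamma_{12}(\hat x,\hat y,g_2'(y))+O(\eta),\qquad z=\zeta_{12}(\hat x,\hat y,g_2'(y))+O(\eta),\tag{8}$$

and likewise for every permutation of the indices. In particular, two coordinates of a point of $E$ leave $O(1)$ choices for the third.

Call $\Gamma$ *admissible* if it is $O(\rho)$-close to $\Gamma_{12}$ in $C^3$, and put $f_{y,q}(x)=\Gamma(\hat x,\hat y,q)$. All arguments will stay within $O(\rho)$ of their base values. There the Jacobian of $(y,q)\mapsto(f_{y,q}(x),f'_{y,q}(x))$ is $O(\rho)$-close to a fixed invertible matrix, by (b). So, for $f=f_{y,q}-f_{y',q'}$ and every $x$,

$$|f(x)|+|f'(x)|\asymp\|f\|_{C^2}\asymp|y-y'|+|q-q'|.\tag{9}$$

Taylor's formula and (9) give

$$|f(x)|+|f(x+a)|\lesssim\eta\quad\Longrightarrow\quad|y-y'|\lesssim\eta/|a|.\tag{10}$$

This already yields the exponent $3/2$. In the projection of $E$ to the $(x,y)$-plane, two distinct values $x,x'$ have $O(1/|x-x'|)$ common neighbours. Summing over pairs and applying Cauchy–Schwarz gives $|E|^2\lesssim\eta^{-3}\log(1/\eta)$.

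### B.3. An incidence bound

We use the following special case of Theorem 1.5 of O'Regan et al. (2026).

**Theorem 10 (Two-ends inequality)** *Fix $\mathfrak T\ge1$ and $0<\varepsilon_2<\varepsilon_1<1$, and let $\Delta$ be a sufficiently small power of two. Let $\mathcal F$ be a finite subset of the unit ball of $C^2[-2,2]$ such that:*

- *every difference $f$ of two members satisfies $\|f\|_{C^2}\le\mathfrak T\inf(|f|+|f'|)$;*
- *every $C^2$-ball of radius $\varrho\ge\Delta$ contains at most $\varrho/\Delta$ members.*

*For each $F\in\mathcal F$, let $\mathcal P(F)$ be a set of at least $k$ dyadic $\Delta$-squares of $[-1,1]^2$ meeting the graph of $F$. Suppose at most a fraction $\Delta^{\varepsilon_2}$ of them meet any one disc of radius $\Delta^{\varepsilon_1}$. Then*

$$\Big|\bigcup_F\mathcal P(F)\Big|\ge\Delta^{O(\varepsilon_1)}(k\Delta)^{1/2}\sum_F|\mathcal P(F)|.$$

**Lemma 11 (Incidences)** *Let $\Gamma$ be admissible, $\eta\le\beta\le1$ and $\Lambda\ge1$. Let $\mathcal X,\mathcal Y\subset\eta\mathbb Z$ carry numbers $m(x)$ and $q(y)$. Let $G\subset\mathcal X\times\mathcal Y$ be a bipartite graph whose edges satisfy*

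$$m(x)=\Gamma(\hat x,\hat y,q(y))+O(\eta\beta).$$

*Suppose the neighbourhood of each vertex has diameter $O(\beta)$, and has $O(\Lambda(d/\eta)^{3/5})$ elements in any interval of length $d\ge\eta$. Then*

$$|G|\lessapprox\Lambda(\beta/\eta)^{2/5}(|\mathcal X|+|\mathcal Y|).$$

**Proof of Lemma 11:**

Solving the edge relation for $q$ gives a relation of the same kind, close to $\Gamma_{21}$. So the two sides play symmetric roles.

**i) Choice of scale** The *ratio* of a graph is its number of edges divided by its number of vertices. Let $D(d)$ be the largest ratio of a subgraph whose two sides have diameter at most $d$. Cutting $G$ into boxes of side $\beta$ gives $|G|\lesssim D(\beta)(|\mathcal X|+|\mathcal Y|)$.

Choose $d\in[\eta,\beta]$ maximizing $d^{-\varepsilon}D(d)$, and put $D=D(d)$. Then $d\lesssim\rho$ and $D(\beta)\le\eta^{-\varepsilon}D$, so it suffices to bound $D$. By hypothesis,

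$$D\lesssim\Lambda(d/\eta)^{3/5}.\tag{11}$$

Let $\Delta$ be $\eta\beta/d^2$, rounded to a power of two. If $\Delta>\eta^\varepsilon$, then (11) finishes the proof. So assume $\Delta\le\eta^\varepsilon$. Since $d\Delta\gtrsim\eta$, we have $d\Delta^\varepsilon\ge\eta$, and maximality gives $D(d\Delta^\varepsilon)\le\Delta^{\varepsilon^2}D$.

**ii) Two ends** Take a subgraph attaining $D$, and cut it into boxes of side $d\Delta^\varepsilon$. In each box, repeatedly delete a vertex of least degree and let it own its remaining edges. Each vertex owns at most $2\Delta^{\varepsilon^2}D$ edges per box.

By symmetry, assume that $\mathcal Y$ owns at least half of the edges, and discard the others. Each $y$ now has $O(\Delta^{\varepsilon^2}D)$ neighbours in any interval of length $d\Delta^\varepsilon$.

**iii) Rescaling** Write $f_y=f_{y,q(y)}$, and let $x_0$ be the leftmost remaining $x$. Sort the $y$ into bundles by the value of $\lfloor f_y(x_0)/d^2\rfloor$.

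Suppose $|f_y-f_{y'}|\lesssim d^2$ at one point within $O(d)$ of $x_0$. Since $|y-y'|\le d$ and $|\Gamma_q|\asymp1$, we get $|q(y)-q(y')|\lesssim d$. By (9), $\|f_y-f_{y'}\|_{C^2}\lesssim d$, so the bound $O(d^2)$ holds at all such points. As $\eta\beta\le d^2$, each $x$ has neighbours in $O(1)$ bundles.

Some bundle, together with its neighbours, therefore has ratio $\gtrsim D$. Keep only that graph, and call its sides $\mathcal X',\mathcal Y'$. Fix a member $f_0$ of the bundle and, for a large constant $C$, put

$$F_y(u)=\frac{(f_y-f_0)(x_0+2du)}{Cd^2},\qquad u\in[-2,2].$$

These functions have $C^2$-norm at most $1/2$. For $F=F_y-F_{y'}$ and every $u$, (9) gives

$$\|F''\|_\infty+d\,\|F'\|_\infty+|y-y'|\lesssim d\,\big(|F(u)|+|F'(u)|\big).$$

So the first condition of Theorem 10 holds. The second holds after splitting $\mathcal Y'$ into $O(\beta/d)$ classes, in each of which the $y$ are separated by a large multiple of $d\Delta$.

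Apply the same change of variables to the points $(x,m(x))$. Each lands within vertical distance $O(\Delta)$ of the graphs of its neighbours. Shift all of them vertically by one of $O(1)$ multiples of $\Delta$, chosen so that, for a constant fraction of the edges, the dyadic square of $x$ meets the graph of $F_y$. Keep these edges.

**iv) Counting** At the price of a factor $O(\log(1/\eta))$ in the number of edges, we may assume two more things:

- Each $y$ has either no neighbour or between $M$ and $2M$ neighbours in any given square. Here $M\lesssim\Lambda(\beta/d)^{3/5}$, by hypothesis.
- Each remaining $y$ has degree $\gtrsim D/\log(1/\eta)$.

At most $|\mathcal X'|/M$ squares are in use. By step ii), Theorem 10 applies to each class, with $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon^2/2$. Summing over the classes gives

$$\Big(\frac{D\Delta}M\Big)^{1/2}\frac{D|\mathcal X'|}M\lessapprox\frac\beta d\cdot\frac{|\mathcal X'|}M.$$

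Hence $D^3\lessapprox M\beta/\eta\lesssim\Lambda(\beta/d)^{3/5}\beta/\eta$. Multiplying by (11) gives $D^4\lessapprox\Lambda^2(\beta/\eta)^{8/5}$, which proves the lemma. □

### B.4. Differencing

**Proof of Theorem 7(i):**

**i) Pieces** A *fibre* is a set of points of $E$ sharing one coordinate. By (8), the increments $a,b$ of the other two coordinates along a fibre satisfy $|a|+\eta\asymp|b|+\eta$.

For $H=1,2,4,\dots$, a *piece of scale $H$* is a subset of a fibre with diameter at most $H\eta$. Its *density* is its cardinality divided by $H^{3/5}$. Repeatedly remove from $E$ a piece of maximal density. Sort the removed pieces by shared coordinate, by scale, and by density up to a factor two.

This gives $O(\log^2(1/\eta))$ groups, so it suffices to bound the union $E'$ of one group. Say its pieces share the coordinate $z$, have scale $H$, and have density in $[\Lambda,2\Lambda)$, where $\Lambda\ge1$. All of $E'$ was present when the first of these pieces was removed. By maximality, for $d\ge\eta$,

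$$\text{a subset of a fibre of }E'\text{ of diameter at most }d\text{ has at most }4\Lambda(d/\eta)^{3/5}\text{ points.}\tag{12}$$

If $H$ is below a large constant, then $\Lambda\lesssim1$. Lemma 11 with $\beta=1$, applied to (8), then gives $|E'|\lessapprox\eta^{-7/5}$.

Otherwise put $h=H\eta\lesssim\rho$ and $\beta=1/H$. By (12) with $d=h/32$, each point has at least $\frac12\Lambda H^{3/5}$ points of its own piece at distance more than $h/64$. So there are $\gtrsim\Lambda H^{3/5}|E'|$ *pairs*

$$(x,y,z),\ (x+a,y+b,z)\in E',\qquad |a|\asymp|b|\asymp h.$$

**ii) A sharper relation** For such a pair, define the secant slopes

$$m=\frac{g_1(x+a)-g_1(x)}a,\qquad m'=\frac{g_2(y+b)-g_2(y)}b.$$

Let $k\in\eta\mathbb Z$ be nearest to $m'-g_2'(y)$, and put $q=m'-k$ and $\kappa=b/a$. Then $|k|\lesssim h$ and $q=g_2'(y)+O(\eta)$. Call $(a,b,k)$ the *label* of the pair.

Write $\Sigma$ locally as $v_3=\psi(\hat x,\hat y,z)$. On $E$ we have $\psi=g_3(z)+O(\eta^2)$ and $\psi_z=g_3'(z)+O(\eta)$. Define

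$$\Omega(z,m)=\frac1a\Big[\psi\big(\hat x+a(1,m),\ \hat y+\kappa a(1,q+k),\ z\big)-\psi(\hat x,\hat y,z)\Big].$$

This function is smooth in all its variables and parameters, including at $a=0$. At our pair, $\Omega=O(\eta\beta)$ and $\Omega_z=O(\beta)$.

By (8), $z_*=\zeta_{12}(\hat x,\hat y,q)$ is within $O(\eta)$ of $z$. Since $\eta\le\beta$, Taylor's formula gives $\Omega(z_*,m)=O(\eta\beta)$. At $a=0$,

$$\Omega(z_*,m)=\psi_{v_1}\big(m-\Gamma_{12}(\hat x,\hat y,q)\big)+\kappa k\,\psi_{v_2}.$$

Both partial derivatives are bounded away from zero. The implicit function theorem now gives

$$m=\Gamma_{12}(\hat x,\hat y,q)+kR_1+aR_2+O(\eta\beta).\tag{13}$$

Here $R_1=-\kappa\psi_{v_2}/\psi_{v_1}$ is smooth in $(\hat x,\hat y,q,\kappa)$, with $|R_1|\asymp1$. The function $R_2$ is smooth in these variables and in $(a,k)$.

For a fixed label, $m$ depends only on $x$, and $q$ only on $y$. Thus (13) is an admissible relation, and it is $H$ times more accurate than (8).

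**iii) Few labels per vertex** Fix $(x,a)$ and consider all pairs with these values. By (8) and (10) for the indices $(1,3)$, the coordinate $z$ varies by $O(\beta)$. By (8), so does $y$. Moreover,

$$b=\zeta_{31}\big(\hat z,\widehat{x+a},g_1'(x+a)\big)-\zeta_{31}\big(\hat z,\hat x,g_1'(x)\big)+O(\eta).$$

The displayed difference is $O(h)$-Lipschitz in $z$. So $b$ varies by $O(\eta)$, and $\kappa$ by $O(\beta)$.

Subtracting (8) from (13) gives $m-g_1'(x)=kR_1+aR_2+O(\eta)$, whose left side is fixed. Two possible values $k,k'$ therefore satisfy

$$|k-k'|\lesssim h\beta+h|k-k'|+\eta.$$

As $h$ is small, $|k-k'|\lesssim\eta$. So $(x,a)$ occurs with $O(1)$ labels.

Symmetrically, fixing $(y,b)$ determines $x$ up to $O(\beta)$ and $a$ up to $O(\eta)$. It determines $k$ by definition. So $(y,b)$ also occurs with $O(1)$ labels.

**iv) Summation** For each label, form the graph of the $(x,y)$ occurring in its pairs. Each edge represents $O(1)$ pairs. By (12), (13) and step iii), Lemma 11 applies to each graph. Also by step iii), these graphs have $O(H/\eta)$ vertices in total. Hence

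$$\Lambda H^{3/5}|E'|\lessapprox\Lambda(H\eta)^{-2/5}\,\frac H\eta,$$

which is $|E'|\lessapprox\eta^{-7/5}$. □

## Appendix C. A configuration with many near ties

**Proof of Theorem 7(ii):**

We use the original coordinates. Start from $x^0=(-1,0,1)$ and $v^0=(0,-1,0)$, where $Z=\sqrt2$ and $p=(-\frac12,0,\frac12)$. Let $e=(-1,1,-1)$. For small $u$, put $x(u)=x^0+ue$ and solve $v_i'(u)=e_ip_i$ with $v(0)=v^0$. Define smooth functions $f_i$ by $f_i(x_i(u))=v_i(u)$.

Let $U(x)=\sqrt{2V}-\det(1,x_i,f_i(x_i))$. By (5), $U$ and $\nabla U$ vanish on the line $x(u)$.

At $x^0$, differentiation gives $U_{12}=U_{23}=\frac12$ and $U_{13}=\frac18$. The Hessian annihilates $e$, so its diagonal is $(\frac38,1,\frac38)$. Its quadratic form is

$$\tfrac14(h_1+2h_2+h_3)^2+\tfrac18(h_1-h_3)^2.$$

Hence, near $x^0$, $U$ is at least a constant times the squared distance to the line.

Let $w$ be small and let $M$ be a large constant. Choose $\asymp1/w$ parameters $u_j$ near $0$, spaced by $Mw$. Keep only the abscissae $x_i(u_j)+h_i$ with $|h_i|\le w$, and there add $\lambda_{ij}h_i^2$ to $f_i$.

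The Hessian of $U$ at $x(u_j)$ has off-diagonal entries that are positive and bounded away from zero. The $\lambda_{ij}$ change only its diagonal. So bounded $\lambda_{ij}$ can make it positive semidefinite of rank one. The modified function then satisfies

$$U(x(u_j)+h)=(a_j\cdot h)^2+O(w^3)\qquad(\|h\|_\infty\le w),$$

for a vector $a_j$ with $|a_j|\asymp1$. A triple mixing different values of $j$ has $U\ge cM^2w^2-Cw^2>0$.

Thus $Z\le\sqrt2+O(w^3)$ for all triples. On the slabs $|a_j\cdot h|\le w^{3/2}$, we also have $Z\ge\sqrt2-O(w^3)$. These slabs have total volume $\gtrsim w^{-1}\cdot w^2\cdot w^{3/2}=w^{5/2}$.

Restrict the abscissae to a fine grid, rescale them into $[0,1]$, and divide the ordinates by the maximum of $Z$. The grid points of the slabs are then $\eta$-near ties for $\eta=C'w^{3/2}$. Covering them takes $\gtrsim w^{5/2}/\eta^3\asymp\eta^{-4/3}$ cubes. □
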